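\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\BA{\mathtt{BatchAll}}
\def\BL{\mathtt{BatchLim}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Delay Bounds for Batched Advance
Reservation in Bandwidth Augmented Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advance reservation lets a network set aside bandwidth for a large
file before its transfer begins. For networks in which a transfer
may be split among several paths, Cohen, Fazlollahi and Starobinski
introduced two on-line reservation algorithms, $\BA$ and $\BL$. They
showed that, given $1+\eps$ times the link capacities, the maximum
delays of these algorithms are at most $2/\eps$ and $4/\eps$ times
the off-line optimum in the original network. We give a short,
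self-contained proof of both bounds for every $\eps>0$. It rests on
one capacity inequality and one invariant: no batch is longer than a
threshold determined by the optimal delay. For $\BL$, the argument
dispenses with the original case analysis and with the comparison of
consecutive batches. It also improves the ratio to
$\max\{2/\eps,\,4/(1+\eps)\}$. Thus, for $\eps\le 1$, the algorithm
that announces completion times on arrival has the same guarantee as
the one that does not.
\end{abstract}

\section{Introduction}

Scientific computing and data backup produce files so large that it
pays to give each transfer dedicated bandwidth. In an \emph{advance
reservation} network, a user submits a request and a scheduler
decides when, and over which paths, the file will be sent. The
scheduler has to do so without knowing the requests that will follow.

Cohen, Fazlollahi and Starobinski~\cite{CFS07} showed that serving
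each request greedily can waste most of the capacity of a network,
and proposed two algorithms that serve requests in batches. The
first, $\BA$, puts everything that arrives during one batch into the
next. The second, $\BL$, fixes the length of a batch when the batch
is created, and so can tell each user on arrival when the transfer
will end. Both may route a file over several paths. Their throughput
guarantees come from two theorems on networks whose capacities are
multiplied by $1+\eps$. Relative to the optimal maximum delay in the
original network, the maximum delay is larger by a factor of at most
$2/\eps$ for $\BA$ \cite[Theorem~4.3]{CFS07} and at most $4/\eps$ for
$\BL$ \cite[Theorem~4.7]{CFS07}. The latter is the result introduced
there as the main theorem.

Our main contribution is a simpler proof of that theorem. The
original proof draws on an averaging lemma, the analysis of $\BA$, a
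lemma on the lengths of time slots, and a distinction between two
kinds of slot. We keep the averaging and replace the rest by a single
observation. There is a threshold $H$ such that \emph{a request
arriving more than $H$ before the end of the last slot always fits
into that slot}. Consequently, no slot longer than $H$ is ever
created, and no delay exceeds $2H$.

The shorter argument also gives more. It yields the ratio $2/\eps$
for $\eps\le1$ and $4/(1+\eps)$ for $\eps\ge1$, both smaller than
$4/\eps$, with no change to the algorithm.

The bound for $\BA$ follows from the same capacity inequality in
three sentences. That proof is a forward version of the original one,
and we claim no new idea for it. As in the original proof, the
off-line schedule must serve whole batches, a point that matters only
when delays are measured on an initial part of the input.

Section~\ref{sec:related} reviews earlier work and identifies the
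ideas we borrow. Section~\ref{sec:model} fixes the model.
Section~\ref{sec:comp} defines the algorithms and contains all the
proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest work is \cite{CFS07}, from which we take the model, both
algorithms, and the idea of averaging an off-line schedule over time.
Its authors later published a workshop version~\cite{CFS08} and a
journal version~\cite{CFS11}. Our comparisons refer to the text of
\cite{CFS07}; we have not examined the proofs in the later versions.
We know of no analysis of $\BL$ by other authors, and of no earlier
statement of the ratio $2/\eps$ for it.

Postponing new jobs until the current schedule ends is a classical
device, used for the makespan in \cite{SWW95}. In \cite{HKR00} it is
applied to the dial-a-ride problem. If the requests of every period
of length at least $\Delta$ can be served in a period of the same
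length, then this strategy has maximum flow time at most $2\Delta$.
Our treatment of $\BA$ follows that reasoning, with $\Delta$ supplied
by the extra bandwidth. However, the strategy of \cite{HKR00} does
not fix the length of a batch in advance, as $\BL$ does.

Comparing an on-line algorithm with a slower off-line one is the
resource augmentation framework of \cite{KP00}. Within it,
\cite{ABFGK17} obtains the ratio $2/\eps$ for maximum flow time on
unrelated machines. For flows constrained only at their endpoints,
\cite{JRS20} gives a competitive batching algorithm with constant
augmentation, and \cite{PRS21} obtains the ratio $1/\eps$, up to
rounding, by sharing capacity proportionally. The proof in
\cite{PRS21} is an induction based on an ``interval lower bound,''
which is the single-node analogue of Lemma~\ref{lem:cap} below. These
works concern other algorithms, and none of their results is used in
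our proofs.

\section{Network Model}
\label{sec:model}

The network is a directed or undirected graph $G(V,E)$ in which link
$e$ has capacity $C(e)$. A request, or \emph{job}, $l=(s,d,f)$ asks
for a file of size $f>0$ to be sent from node $s$ to a different node
$d$ that is reachable from $s$. Finitely many jobs arrive in any
bounded period, and simultaneous arrivals are handled in an arbitrary
order.

A \emph{schedule} sends each file after its arrival, on any number of
paths and at rates that may vary with time, subject to the link
capacities. The \emph{delay} of a job is the time from its arrival to
its completion.

Fix $\eps>0$. The on-line algorithms run in the \emph{augmented
network}, where link $e$ has capacity $(1+\eps)C(e)$. A finite set
$L$ of jobs \emph{fits in time $T$} if the augmented network has a
multicommodity flow giving each job $(s,d,f)\in L$ the rate $f/T$.
Let $\tau(L)$ be the least such $T$, so that $L$ fits in time $T$
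exactly when $\tau(L)\le T$. This is the maximum concurrent flow
function, written $\mathtt{maxflow}$ in \cite{CFS07}.

We compare the algorithms with an arbitrary schedule in the original
network whose delays are at most $D$. Taking the infimum over such
schedules gives the comparison with the off-line optimum.

\section{Competitive Algorithms}
\label{sec:comp}

\subsection{Capacity Bounds}

The off-line schedule enters the analysis only through the following
inequality.

\begin{lemma}
\label{lem:cap}
Let the jobs of $L$ arrive within an interval of length $w\ge0$, and
suppose that some schedule in the original network serves them with
delays at most $D$. Then
\[
\tau(L)\le\frac{w+D}{1+\eps}.
\]
\end{lemma}

\begin{IEEEproof}
Put $T=(w+D)/(1+\eps)$. For a job $l=(s,d,f)\in L$, the total amounts
of its data that the schedule sends over the links form an $s$--$d$
flow $x_l$ of value $f$. All of this data is sent within an interval
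of length $w+D$, so together these flows load link $e$ with at most
$(w+D)C(e)=T(1+\eps)C(e)$. The flows $x_l/T$ therefore show that $L$
fits in time $T$.
\end{IEEEproof}

\subsection{The $\BA$ Competitive Algorithm}

Algorithm $\BA$ serves one batch at a time, and spends time $\tau(L)$
on a batch $L$. Batches are formed as follows.
\begin{enumerate}
\item A job that finds the network idle starts at once, as a batch of
its own.
\item When a batch ends, the jobs that arrived during it, if there
are any, start at once as the next batch.
\end{enumerate}

\begin{theorem}
\label{thm:all}
Let $\eps>0$ and let $t^*$ be any time. Suppose that the jobs
arriving up to $t^*$, together with the jobs that share a batch with
them, can be served in the original network with delays at most $D$.
Then, in the augmented network, $\BA$ serves them with delays at most
$2D/\eps$.
\end{theorem}

\begin{IEEEproof}
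We show by induction that each of these batches lasts at most
$H=D/\eps$. The jobs of a batch arrive at its start or during the
preceding batch, hence at most $H$ before its start. By
Lemma~\ref{lem:cap} the batch lasts at most $(H+D)/(1+\eps)=H$, and
its delays are at most $H+H$.
\end{IEEEproof}

In particular, $D$ may be the optimal maximum delay of the whole
input, whether or not the input ends at $t^*$. The proof in
\cite{CFS07} also counts every job of a batch, and this cannot be
avoided. On one link of augmented capacity $1$, let jobs of sizes
$1,1,K$ arrive at times $0,\frac13,\frac23$, and take $t^*=\frac12$.
The second job ends with its batch at time $K+2$, while the optimum
for the first two jobs alone does not depend on $K$.

\subsection{The $\BL$ Competitive Algorithm}

Algorithm $\BL$ keeps a list of time intervals, called \emph{slots}.
Each slot holds a set of jobs that fits in its length and is served
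during it. A job $l$ arriving at time $t$ is handled as follows.
\begin{enumerate}
\item If some slot has not yet begun, and its jobs together with $l$
fit in its length, add $l$ to the earliest such slot.
\item Otherwise, let $b$ be the end of the last slot, or $b=t$ if no
slot extends beyond $t$. Open a slot for $l$ that starts at $b$ and
has length
\[
\max\{\,b-t,\ \tau(\{l\})\,\}.
\]
\end{enumerate}
In either case, the end of the slot is announced as the completion
time of $l$.\footnote{The length in step~2 is the one given in the
prose description of \cite{CFS07} and used in its proofs; the test in
its pseudo-code has a shifted index. Our proof needs only that the
last slot is tried, if it has not begun, before a new one is opened.
It is unaffected if slots are tried in another order, or if a running
slot may accept a job that it can still finish.}

By step~2, the job that opens a slot of length $T$ arrives at most
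$T$ before the slot starts, and the other jobs of the slot arrive no
earlier. Hence:
\begin{equation}
\label{eq:slot}
\parbox{0.8\columnwidth}{\emph{every job in a slot of length $T$
arrives at most $2T$ before the slot ends.}}
\end{equation}

\begin{theorem}
\label{thm:lim}
Let $\eps>0$ and let $t^*$ be any time. Suppose that the jobs
arriving up to $t^*$ can be served in the original network with
delays at most $D$. Then, in the augmented network, $\BL$ serves them
with delays at most
\[
\max\left\{\frac{2}{\eps},\ \frac{4}{1+\eps}\right\}D
\ \le\ \frac{4D}{\eps}.
\]
\end{theorem}

\begin{IEEEproof}
Later jobs do not alter announced completion times, so we may discard
them. Put $H=\max\{D/\eps,\ 2D/(1+\eps)\}$. By Lemma~\ref{lem:cap},
any set $L$ of jobs arriving within an interval of length $w\le H$
satisfies
\begin{equation}
\label{eq:half}
\tau(L)\le\frac{w+D}{1+\eps}\le\frac{w+H}{2},
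\end{equation}
because the second inequality is linear in $w$ and holds at $w=0$ and
at $w=H$.

We show by induction that every slot has length at most $H$.
By~\eqref{eq:slot}, all delays are then at most $2H$, as claimed.

Let job $l$ open a slot at time $t$, with $b$ as in step~2. Since
$\tau(\{l\})\le H$ by~\eqref{eq:half}, we need only $b-t\le H$.
Suppose instead that $t<b-H$. The last existing slot $[b-T,b]$ has
$T\le H$ by induction, so it has not begun. By~\eqref{eq:slot}, its
jobs and $l$ all arrived in $[b-2T,\,b-H]$, an interval of length
$2T-H\le H$. By~\eqref{eq:half}, they fit in time
\[
\frac{(2T-H)+H}{2}=T.
\]
So step~1 would have placed $l$, a contradiction.
\end{IEEEproof}

Observation~\eqref{eq:slot} corresponds to part~(a) of
\cite[Lemma~4.6]{CFS07}. The two proofs differ in what they do next.
The original one argues that a slot which refuses a job has length at
most $D/\eps$, and then allows the following slot to be twice as
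long. But these two extremes do not occur together. A slot of length
close to $D/\eps$ can refuse a job only shortly before it begins, and
by then the slot that the job opens is hardly any longer.
Inequality~\eqref{eq:half} accounts for this directly, with its factor
$\frac12$ cancelling the factor $2$ in~\eqref{eq:slot}. One threshold
then covers both terms of step~2, and the analysis of $\BA$ is not
needed.

Throughput optimality, in the sense of the comparison with a reduced
network made in \cite[Corollary~4.4]{CFS07}, is now immediate.

\begin{corollary}
Suppose that, for some $\eps>0$, a finite or infinite sequence of
jobs can be served with bounded maximum delay using the capacities
$C(e)/(1+\eps)$. Then both $\BA$ and $\BL$ serve it with bounded
maximum delay using the capacities $C(e)$.
\end{corollary}

\begin{IEEEproof}
Apply Theorems~\ref{thm:all} and~\ref{thm:lim} with the reduced
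network as the original one. Their bounds do not depend on $t^*$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For transfers that may use any number of paths, we have derived the
maximum delay guarantees of $\BA$ and $\BL$ in $1+\eps$ bandwidth
augmented networks from one capacity inequality and a bound on the
length of a batch. The proof covers every topology, every arrival
pattern and every $\eps>0$. For $\eps\le1$ it gives both algorithms
the ratio $2/\eps$, so announcing completion times on arrival does
not weaken this guarantee. These are worst-case statements. They do
not concern average delay, on which $\BA$ did better than $\BL$ in
the simulations of \cite{CFS07}.

\end{document}
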